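# Tolerant Equilibria under Imprecise Deviations: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria under ε-imprecise deviations assume that players cannot deviate exactly, but expect them to play the equilibrium exactly. We ask whether this expectation can be dropped. Call a stationary equilibrium *tolerant* if all nearby stationary profiles are equilibria too. We prove that tolerant equilibria exist in all finite terminal-reward concurrent games if, and only if, ε > 1/2. For every ε < 1/2, three-player games can force probabilities of arbitrarily high algebraic degree. For every rational ε < 1/2, approximating a stationary equilibrium is FIXP$_a$-complete. This holds already for three players, either in one-shot games or with two actions per player in each state.

## 1 Introduction

Concurrent games on graphs model systems whose components act simultaneously and pursue their own goals. When rewards are paid in terminal states, Nash equilibria may fail to exist. Bouyer, Markey and Stan [3] restored existence by making deviations imprecise: a deviation counts only if every strategy within distance ε of it is profitable. They proved that stationary equilibria then exist for all ε > 0. They also gave a PSPACE algorithm, for games with a bounded number of actions.

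This model treats deviating and conforming differently. Consider matching pennies with actions ±1, and let $x$ and $y$ be the mean actions of the two players. For ε < 1/2, the only equilibrium is $x=y=0$, so any error in playing it destroys it. For ε > 1/2, the whole square $|x|,|y|\le 2\varepsilon-1$ consists of equilibria. The reason is simple: near the uniform strategy, every deviation is within ε of not deviating. With $k$ actions, however, this reason requires $\varepsilon>1-1/k$.

In this paper, we ask how imprecise deviations must be before some equilibrium can itself be played imprecisely. The threshold turns out to be 1/2, whatever the numbers of actions, players and states.

- For ε > 1/2, every game has a ball of stationary equilibria. Its radius depends only on ε and on the numbers of states, players and actions. In particular, rational equilibria exist (Theorem 3 and Corollary 8).
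- For ε < 1/2, any real algebraic number can be forced into all equilibria of a three-player one-shot game (Theorem 9).
- For every rational ε < 1/2, approximating a stationary equilibrium is FIXP$_a$-complete, that is, as hard as approximating an exact Nash equilibrium of a three-player matrix game (Theorem 16). With two actions per player in each state, the problem is still complete below 1/2, and it is trivial from 1/2 on.

For existence, we let each player split her probability evenly between nearly best and nearly worst actions. This response is discontinuous, but it can be written as a rational function, and a parity argument gives approximate fixed points of bounded rational maps. For the lower bounds, we show that below 1/2 two players can be made to evaluate an arithmetic circuit without error, while a third one searches for a zero of it.

**Related work.** The class FIXP$_a$ and its completeness for Nash equilibria are due to Etessami and Yannakakis [8]. Bubelis [4] realised all real algebraic numbers in three-player Nash equilibria. For stationary Nash equilibria of discounted games, see [9, 10]. Etessami et al. [7] prove FIXP$_a$-completeness for trembling-hand perfect equilibria [15], and note that ε-perfect equilibria can be irrational. Lower bounds for these notions do not transfer to a relaxation by a constant ε. Indeed, for fixed ε, rational ε-Nash equilibria of three-player matrix games with payoffs in $[0,1]$ can be found in quasi-polynomial time [12]. PPAD-hardness is known for constant relative approximation in bimatrix games [5], and for ε-Nash equilibria of two-action graphical games exactly when ε < 1/2 [6].

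We borrow several tools. The operator $(1-\varepsilon)\max+\varepsilon\min$ appears in action-robust reinforcement learning [16]. Counting real preimages modulo 2 is a classical device of real algebraic geometry, used for instance in [2]. Combining repeated squaring with quantifier elimination follows [7, 8], and our approximation of the sign function is a simple form of the composition of Zolotarev functions [13].

## 2 Definitions

### 2.1 Concurrent games and strategies

We use the model of [3]. A *game* has finite sets of states, players and actions. In a state $s$, each player $i$ picks an action in a non-empty set $\mathsf{Allow}_i(s)$, and the joint action determines a distribution on the next state. The sink states are called *final*, and form a set $\mathsf F$. A run that reaches $f\in\mathsf F$ pays $\nu_i(f)$ to player $i$, and all other runs pay 0.

A game is *one-shot* if its only non-final state is the initial state $s_0$, and each joint action leads from there to a final state. It is *binary* if $|\mathsf{Allow}_i(s)|\le2$ for all $i$ and $s$.

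A *strategy* maps each finite sequence of states to a distribution on the allowed actions. It is *stationary* if only the last state matters, and *fully mixed* if all allowed actions get positive probability. The distance between two strategies is
$$d(\sigma_i,\sigma_i')=\sup_{h,a}|\sigma_i(h)(a)-\sigma'_i(h)(a)|.$$
For profiles, we take the maximum over the players. We write $u_i^\sigma(s)$ for the expected reward of player $i$ from $s$ under the profile σ, and $\sigma[i/\sigma'_i]$ for σ with $\sigma_i$ replaced by $\sigma'_i$.

When σ is stationary, $g_{i,s}^\sigma(a)$ denotes the expectation of $u_i^\sigma$ at the next state when, in $s$, player $i$ plays $a$ and the others follow σ. Thus $u^\sigma_i(s)=\langle\sigma_i(s),g^\sigma_{i,s}\rangle$. For any vector $g$, we set
$$[g]_\varepsilon=(1-\varepsilon)\max g+\varepsilon\min g .$$

### 2.2 Tolerant equilibria under imprecise deviations

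Throughout, $0<\varepsilon<1$.

**Definition 1** ([3]). A profile σ is an *equilibrium under ε-imprecise deviations* from $s_0$, or *ε-imprecise equilibrium*, if for each player $i$ and each strategy $\sigma'_i$ there is a strategy $\sigma''_i$ with $d(\sigma'_i,\sigma''_i)\le\varepsilon$ and $u_i^{\sigma[i/\sigma''_i]}(s_0)\le u_i^\sigma(s_0)$.

Such an equilibrium remains one when ε increases.

**Definition 2.** Let δ > 0. A stationary profile σ is a *δ-tolerant* ε-imprecise equilibrium if every stationary profile within distance δ of σ is an ε-imprecise equilibrium from every state.

**Example 1.** In a one-shot game, σ is an ε-imprecise equilibrium if, and only if,
$$u_i^\sigma(s_0)\ge[g^\sigma_{i,s_0}]_\varepsilon\quad\text{for all }i.\tag{1}$$
Indeed, any strategy within ε of a pure best action gives it probability at least $1-\varepsilon$, and so earns at least the right-hand side. Conversely, any deviation can be answered by mixing it with a worst action, taken with weight ε.

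In matching pennies, the payoffs are $xy$ and $-xy$. Condition (1) reads $xy\ge(1-2\varepsilon)|y|$ and $-xy\ge(1-2\varepsilon)|x|$. For ε ≤ 1/2 this forces $xy=0$, so no equilibrium is tolerant.

## 3 Existence of tolerant equilibria

This section establishes the following theorem. By Example 1, its hypothesis on ε cannot be weakened.

**Theorem 3.** *Let ε > 1/2 and $n\in\mathbb N$. There is δ > 0 such that every game with at most $n$ states, $n$ players and $n$ actions has a δ-tolerant ε-imprecise equilibrium.*

### 3.1 Restricting to local conditions

Let $Z$ be the set of states from which no path leads to $\mathsf F$. Runs never leave $Z$, and all payoffs from $Z$ are 0.

**Lemma 4.** *Let $0\le\varepsilon'<\varepsilon$, and let σ be stationary and fully mixed. If $u_i^\sigma(s)\ge[g^\sigma_{i,s}]_{\varepsilon'}$ for all $i$ and $s$, then σ is an ε-imprecise equilibrium from every state.*

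*Proof.* Define $\kappa\in(0,1)$ by $(1-\kappa)(1-\varepsilon')=1-\varepsilon$. Let $w_s$ be the Dirac distribution on an action minimising $g^\sigma_{i,s}$. Given $\sigma'_i$ and a history $h$ ending in $s$, set
$$\sigma''_i(h)=(1-\varepsilon)\,\sigma'_i(h)+(1-\kappa)\varepsilon'\,w_s+\kappa\,\sigma_i(s).$$
Then $d(\sigma'_i,\sigma''_i)\le\varepsilon$, and
$$\langle\sigma''_i(h),g^\sigma_{i,s}\rangle\le(1-\kappa)[g^\sigma_{i,s}]_{\varepsilon'}+\kappa\,u_i^\sigma(s)\le u_i^\sigma(s).$$
So under $\sigma[i/\sigma''_i]$, the value of $u_i^\sigma$ at the current state is a bounded supermartingale. All allowed actions have probability bounded away from 0, so the run enters $\mathsf F\cup Z$ almost surely. From then on, the supermartingale equals the reward of the run. Bounded convergence concludes the proof. ∎

For σ stationary and fully mixed, let $M(\sigma)$ be its transition matrix restricted to the states outside $\mathsf F\cup Z$. This matrix and its principal submatrices have spectral radius less than 1. Hence all principal minors of $I-M(\sigma)$ are positive. The payoffs solve a linear system with matrix $I-M(\sigma)$. By Cramer's rule,
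$$G_{i,s}(\sigma)=\det(I-M(\sigma))\cdot g^\sigma_{i,s}\tag{2}$$
is a vector of polynomials in σ. Under the size bound of Theorem 3, their degree is at most $n(n+1)$.

### 3.2 Fixed points of rational maps

A bounded discontinuous map need not have approximate fixed points. A bounded rational map does, even if it has no continuous extension.

We use a standard fact [11, Prop. 7.16]. If Ψ is a dominant morphism between irreducible complex varieties of equal dimension, then all points in some dense Zariski-open subset of the target have the same finite number of preimages.

**Lemma 5.** *Let $f=(P_1/Q,\dots,P_d/Q)$, where the $P_j$ and $Q\neq0$ are real polynomials in $d$ variables. Assume that $f$ is bounded on $U=\{x\in\mathbb R^d\mid Q(x)\ne0\}$. Then $\inf_{x\in U}\|f(x)-x\|=0$.*

*Proof.* On $\{(x,t)\in\mathbb C^{d+1}\mid Q(x)\ne0\}$, consider
$$\Psi(x,t)=(x-tf(x),\,t).$$
Its Jacobian determinant is 1 at $t=0$, so Ψ is dominant. Hence there are an integer $D$ and a non-zero polynomial Δ such that each point $(v,t)$ with $\Delta(v,t)\ne0$ has exactly $D$ preimages. The real points with $\Delta\neq0$ are dense in $\mathbb R^{d+1}$. The non-real preimages of such a point come in conjugate pairs, so its number of real preimages has the parity of $D$.

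Choose a closed ball $B\subseteq U$, with centre $v_0$, and let $(v,t)$ be real and close enough to $(v_0,0)$. Since $f$ is bounded on $U$, every real solution of $x=v+tf(x)$ lies in $B$. Since $f$ is Lipschitz on $B$, the map $x\mapsto v+tf(x)$ is a contraction of $B$. So each such $(v,t)$ has exactly one real preimage, and $D$ is odd.

Consequently, real points $(v,t)$ arbitrarily close to $(0,1)$ have a real preimage $(x,t)$. For these, $x-f(x)=v+(t-1)f(x)$ is arbitrarily small. ∎

We now define the response to which this lemma will be applied. For a non-constant vector $g\in\mathbb R^k$ and an integer $N\ge1$, let
$$\rho(g)_a=\frac{\sum_b(g_a-g_b)^{2N}}{\sum_{a',b}(g_{a'}-g_b)^{2N}}.$$
This is a probability distribution. It is unchanged when $g$ is replaced by $-g$, which is why the best guarantee it can give is 1/2.

**Lemma 6.** *Let $0<\theta<1/2$ and $k^2(1-\theta)^{2N}\le\theta$. Then $\rho(g)_a\ge4^{-N}/k^2$ for all $a$, and $\langle\rho(g),g\rangle\ge[g]_{1/2+\theta}$.*

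*Proof.* Both claims are invariant under increasing affine changes of $g$, so assume $\min g=0$ and $\max g=1$. The denominator then lies in $[1,k^2]$. Each $g_a$ is at distance at least 1/2 from 0 or from 1, which gives the first claim.

By symmetry, $\langle\rho(g),g\rangle$ is the average of $(g_a+g_b)/2$ over all pairs $(a,b)$, with weights proportional to $(g_a-g_b)^{2N}$. The pairs with $|g_a-g_b|<1-\theta$ have total weight at most θ. The others satisfy $g_a+g_b\ge1-\theta$. So the average is at least $(1-\theta)^2/2\ge1/2-\theta$. ∎

### 3.3 Existence of tolerant equilibria

Let Σ be a finite product of simplices $\Sigma_j\subseteq\mathbb R^{k_j}$, and let $X$ be its affine hull. Call a polynomial map $G_j\colon X\to\mathbb R^{k_j}$ *flat* if all its coordinates are the same function.

**Proposition 7.** *Let $\varepsilon'>1/2$. For any polynomial maps $G_j\colon X\to\mathbb R^{k_j}$, there is a point $x$ in the relative interior of Σ such that*
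$$\langle x_j,G_j(x)\rangle>[G_j(x)]_{\varepsilon'}\quad\text{for every non-flat }G_j.$$

*Proof.* Let $k=\max_j k_j$. Choose θ > 0 with $1/2+2\theta<\varepsilon'$, and $N$ as in Lemma 6. Let $f_j=\rho\circ G_j$ if $G_j$ is not flat, and let $f_j$ be the uniform distribution otherwise. Then $f=(f_j)_j$ is a rational map on $X$. The product $Q$ of its denominators is a non-zero polynomial, and $f(x)\in\Sigma$ whenever $Q(x)\neq0$.

Identifying $X$ with some $\mathbb R^d$, Lemma 5 gives $x\in X$ with $Q(x)\ne0$ and
$$\|x-f(x)\|_\infty<\min(4^{-N}/k^2,\ \theta/k).$$
By Lemma 6, all coordinates of $x$ are positive. If $G_j$ is not flat, then $G_j(x)$ is not constant, since $Q(x)\ne0$. Rescale it to have minimum 0 and maximum 1. Lemma 6 then gives $\langle x_j,G_j(x)\rangle\ge1/2-2\theta>1-\varepsilon'$. ∎

*Proof of Theorem 3.* Fix $\varepsilon'\in(1/2,\varepsilon)$. The stationary profiles of a game form a product Σ of simplices, indexed by the pairs $j=(i,s)$. Only finitely many such products occur for a given $n$, so we fix one. By Lemma 4 and (2), it suffices to find a ball of fully mixed profiles $y$, with radius independent of the game, on which
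$$\langle y_j,G_j(y)\rangle\ge[G_j(y)]_{\varepsilon'}\quad\text{for all }j.\tag{3}$$

Condition (3) is unaffected if we subtract the first coordinate of $G_j$ from all its coordinates, or multiply $G_j$ by a positive constant. Fix affine coordinates on $X$. We may then assume that $G=(G_j)_j$ belongs to the set $\mathcal C$ of tuples in which each $G_j$ has degree at most $n(n+1)$, has first coordinate zero, and has a coefficient vector of norm 0 or 1. This set is compact.

Let $G\in\mathcal C$, and take $x$ from Proposition 7. The flat components of $G$ are zero, and they remain zero in a neighbourhood of $G$ in $\mathcal C$. For the other components, the inequality at $x$ is strict. By continuity, there are $\delta_G>0$ and a neighbourhood $W_G$ of $G$ such that all profiles within $\delta_G$ of $x$ are fully mixed and satisfy (3) for every tuple in $W_G$. Finitely many sets $W_G$ cover $\mathcal C$. Let δ be the least of their radii $\delta_G$. ∎

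Rounding the centre of the ball gives the following, even for games with irrational rewards and transition probabilities.

**Corollary 8.** *For ε > 1/2 and $n\in\mathbb N$, there is an integer $q$ such that every game with at most $n$ states, players and actions has a stationary ε-imprecise equilibrium whose probabilities are multiples of $1/q$.*

## 4 Irrational equilibria under imprecise deviations

Below the threshold, rational equilibria may not exist at all.

**Theorem 9.** *Let ε < 1/2, and let α be a real algebraic number. There is a three-player one-shot game with rational rewards such that α lies in the field generated by the probabilities of any ε-imprecise equilibrium. The same holds for the stationary ε-imprecise equilibria, from the initial state, of some three-player binary game with rational data.*

Increasing ε if necessary, we assume in this section that ε is rational and less than 1/2. We set $c=1-2\varepsilon>0$.

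### 4.1 Inward circuits

**Definition 10.** Consider a circuit over $\{+,-,\times,/\}$ with rational constants, which computes a map $r\colon[-1,1]^m\to\mathbb R^m$ without dividing by zero. It is *inward* if $\langle x,r(x)\rangle<0$ for all $x\in[-1,1]^m$ with $\|x\|_1\ge c/2$.

**Proposition 11.** *From an inward circuit for $r$, one can build in polynomial time*

*(a) a three-player one-shot game, and*

*(b) a three-player binary game that terminates almost surely under every profile,*

*each with $m$ distinguished pairs of actions, such that the following holds. In every stationary ε-imprecise equilibrium from $s_0$, the differences $x_1,\dots,x_m$ between the probabilities of the paired actions satisfy $r(x)=0$.*

This implies Theorem 9. Let χ be the minimal polynomial of α. Choose a rational κ > 0 such that χ has no other root within $2\kappa$ of α, and a rational $a$ with $|a-\alpha|<\kappa c/2$. On $[-1,1]$, the polynomial $\chi(a+\kappa x)$ has a single zero. This zero is simple and lies in $(-c/2,c/2)$. So one of $\pm\chi(a+\kappa x)$ is inward, and every stationary equilibrium satisfies $\alpha=a+\kappa x$. In a one-shot game, only the distributions played at $s_0$ matter, so stationarity is no restriction there.

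To prove Proposition 11, we first remove divisions and damp all gates. A *program* is a list of $L$ instructions $\varphi_1,\dots,\varphi_L$, each of one of the forms
$$1,\qquad x_j,\qquad v_i+v_l,\qquad v_i-v_l,\qquad v_iv_l,$$
where $\varphi_k$ uses only indices $i,l<k$, and each input $x_j$ is read exactly once. Given $\lambda\in(0,1/2]$, the program defines values $v_k=\lambda\varphi_k$. These lie in $[-1,1]$ when $x\in[-1,1]^m$. We distinguish $m$ output indices, and write $v_{\rm out}$ for the corresponding subvector of $v$.

**Lemma 12.** *From the circuit, one can build in polynomial time a program such that $v_{\rm out}$ is a positive multiple of $r(x)$, for all $\lambda\in(0,1/2]$ and $x\in[-1,1]^m$.*

*Proof.* We may assume that 1 is the only constant of the circuit. Write ⊕, ⊖ and ⊗ for the three operations followed by multiplication by λ. The value $0=\lambda\ominus\lambda$ is available.

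We represent each gate by a pair $(a,b)$ of program values, with $b\ne0$ and $a/b$ equal to the value of the gate. The constant 1 is $(\lambda,\lambda)$, and the input $x_j$ is $(\lambda x_j,\lambda)$. The product, quotient and sum of $(a,b)$ and $(a',b')$ are
$$(a\otimes a',\,b\otimes b'),\qquad(a\otimes b',\,b\otimes a'),\qquad\big((a\otimes b')\oplus(a'\otimes b),\,(b\otimes b')\oplus0\big).$$
Differences are handled like sums.

Let $(a_j,b_j)$ represent $r_j(x)$. As output $j$, take the ⊗-product of $a_j$, $b_j$, and two copies of each $b_l$ with $l\ne j$. It equals $\lambda^{2m-1}\big(\prod_lb_l^2\big)\,r_j(x)$. ∎

The program does not depend on λ, so λ can be chosen as a function of $L$.

### 4.2 One-shot games

We prove Proposition 11(a). Say that a player *controls* a vector $w\in\mathbb R^N$ if her actions are the $2N$ signed unit vectors and $w$ is her mean action. Then $\|w\|_1\le1$, and each coordinate of $w$ is a difference of two probabilities. If her payoff is $\langle w,g\rangle$, where $g$ depends only on the other players, condition (1) becomes
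$$\langle w,g\rangle\ge c\|g\|_\infty.\tag{4}$$

Let $\lambda=c/(4L)$. Player 1 controls $(p,q)\in\mathbb R^{2L}$, player 2 controls $y\in\mathbb R^L$, and player 3 controls $(z,x)\in\mathbb R^{L+m}$. According to the form of $\varphi_k$, let $f_k$ be
$$\lambda,\qquad\lambda x_j,\qquad\lambda(y_i\pm y_l),\qquad\text{or}\qquad\lambda y_iz_l .$$
The payoffs are
$$U_1=\langle p,y-f\rangle+\langle q,z-f\rangle,\qquad U_2=-\langle p,y\rangle,\qquad U_3=-\langle q,z\rangle+\tfrac c2\langle x,y_{\rm out}\rangle .$$
They are affine in each player's vector. Their values on pure actions therefore define a game whose expected payoffs are given by the same formulas.

Consider an ε-imprecise equilibrium. Put $E=\max(\|y-f\|_\infty,\|z-f\|_\infty)$ and $Y=\|y_{\rm out}\|_\infty$. By (4),
$$U_1\ge cE,\qquad U_2\ge c\|p\|_\infty,\qquad U_3\ge c\max\big(\|q\|_\infty,\tfrac c2Y\big)\ge\tfrac c2\|q\|_\infty+\tfrac{c^2}4Y .$$
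On the other hand, $\|f\|_1\le2\lambda L=c/2$, so
$$U_1+U_2+U_3=-\langle p+q,f\rangle+\tfrac c2\langle x,y_{\rm out}\rangle\le\tfrac c2\big(\|p\|_\infty+\|q\|_\infty+\langle x,y_{\rm out}\rangle\big).$$
Comparing the two bounds gives
$$2E+\tfrac c2Y\le\langle x,y_{\rm out}\rangle.\tag{5}$$

Let $v$ be the values of the program on input $x$, and let $e=\max(\|y-v\|_\infty,\|z-v\|_\infty)$. Each $|f_k-v_k|$ is at most $2\lambda e\le e/2$. Thus $e\le E+e/2$, that is, $e\le2E$.

If $\|x\|_1\ge c/2$, inwardness gives $\langle x,y_{\rm out}\rangle\le\langle x,v_{\rm out}\rangle+e<2E$, which contradicts (5). So $\|x\|_1<c/2$. Since $\langle x,y_{\rm out}\rangle\le\|x\|_1Y$, inequality (5) forces $E=Y=0$. Hence $y=v$ and $v_{\rm out}=0$, and so $r(x)=0$. ∎

### 4.3 Binary games

We prove Proposition 11(b). The non-final states are $s_0$, one state $s_k$ per instruction, and one state $o_j$ per output. Let $n=L+m+1$ be their number, and put $\mu=c/(32n)$ and $\lambda=\mu^2$.

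Player $i$ chooses an action $a_i\in\{-1,1\}$ in the states whose row below mentions $a_i$. She has no choice elsewhere.

| State | Vector $R$ | Weighted links |
|---|---|---|
| $s_0$ | $(0,0,0)$ | none |
| $s_k$, with $\varphi_k=1$ | $(\lambda,0,0)$ | none |
| $s_k$, with $\varphi_k=x_j$ | $(\lambda a_3,0,0)$ | $\mu a_3$ to $o_j$ |
| $s_k$, with $\varphi_k=v_i\pm v_l$ | $(0,0,0)$ | $\lambda$ to $s_i$, and $\pm\lambda$ to $s_l$ |
| $s_k$, with $\varphi_k=v_iv_l$ | $(a_1a_2,-a_1a_2,0)$ | $-\mu a_1$ to $s_i$, and $\mu a_2$ to $s_l$ |
| $o_j$, where output $j$ is $v_i$ | $(a_1a_2,-a_1a_2,a_2)$ | $-\mu a_1$ to $s_i$ |

With probability 1/2, the game moves to a final state with reward vector $2R$. Each non-final state receives probability $1/(2n)$, with one correction: a link of weight ω to $t$ adds ω to the probability of $t$ and subtracts ω from that of $s_0$. The absolute weights in a row sum to at most $2\mu\le1/(2n)$, so this defines a distribution.

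Let σ be a stationary ε-imprecise equilibrium from $s_0$, and put $\hat u_i(s)=u_i^\sigma(s)-u_i^\sigma(s_0)$ for non-final $s$. The uniform part of the transitions cancels, leaving
$$\hat u_i(s)=\mathbb E\Big[R_i+\sum_{\text{links }(\omega,t)}\omega\,\hat u_i(t)\Big],\tag{6}$$
where the expectation is over the actions played in $s$. Since $|R_i|\le1$, we get $\|\hat u_i\|_\infty\le2$.

*An analogue of (4).* Fix a player $i$. In each state $s$ where she has a choice, let $w_s$ be her mean action, and let $h_s=\frac12\big(g^\sigma_{i,s}(1)-g^\sigma_{i,s}(-1)\big)$. This is the coefficient of $w_s$ in (6), the $\hat u_i(t)$ being held fixed. We claim that
$$\langle w,h\rangle\ge\tfrac c2\|h\|_1.\tag{7}$$

Consider the pure deviation that plays the sign of $h_s$ in $s$, and a strategy $\sigma''_i$ within ε of it that is not profitable. After any history ending in $s$, the mean action $w''$ of $\sigma''_i$ satisfies $w''h_s\ge c|h_s|$. The expected change of $u_i^\sigma$ in the next step is $(w''-w_s)h_s$, and it is zero in states where she has no choice. Summing over all steps gives
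$$0\ge\sum_sN_s\,(c|h_s|-w_sh_s),$$
where $N_s$ is the expected number of visits to $s$ under $\sigma[i/\sigma''_i]$.

On average, the run makes two steps from non-final states. Each of them leads to a given non-final state $s\ne s_0$ with probability within $2\mu$ of $1/(2n)$. Hence $|nN_s-1|\le4n\mu=c/8$. Each term $c|h_s|-w_sh_s$ is at most $2|h_s|$ in absolute value, so $0\ge c\|h\|_1-\langle w,h\rangle-\frac c4\|h\|_1$. This proves (7).

*Players 1 and 2.* Let $p_s$ and $y_s$ be their mean actions in the states of the last two rows. The vector $h$ of player 1 is $e$, where $e_s=y_s-\mu\hat u_1(s_i)$. That of player 2 is $-p+b$, where $b_s=\mu\hat u_2(s_l)$ in product states and $b_s=0$ in output states.

Equation (6) gives $\|\hat u_2\|_\infty\le2\|p\|_\infty$, so $\|b\|_1\le\frac c{16}\|p\|_1$. Adding (7) for the two players, the term $\langle p,y\rangle$ cancels:
$$\tfrac c2\|e\|_1+\tfrac c4\|p\|_1\ \le\ \langle p,e\rangle+\langle y,-p+b\rangle\ \le\ 2\mu\|p\|_1+\|b\|_1\ \le\ \tfrac c8\|p\|_1 .$$
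Therefore $p=0$ and $e=0$.

*Player 3.* Let $x_j$ be her mean action in the state that reads input $j$, and let $v$ be the values of the program on $x$. Since $p=0$, equation (6) gives $\hat u_1(o_j)=0$. In a product state, it gives
$$\hat u_1(s_k)=\mu\,y_{s_k}\hat u_1(s_l)=\lambda\,\hat u_1(s_i)\,\hat u_1(s_l).$$
The other rows are immediate, so $\hat u_1(s_k)=v_k$ by induction on $k$. It follows that $\hat u_3(o_j)=y_{o_j}=\mu\,(v_{\rm out})_j$.

The vector $h$ of player 3 is thus $\lambda v_{\rm out}$, a positive multiple of $r(x)$. By (7), $\langle x,r(x)\rangle\ge\frac c2\|r(x)\|_1\ge0$. Inwardness gives $\|x\|_1<c/2$, and the same inequality then forces $r(x)=0$. ∎

## 5 Computing stationary equilibria under imprecise deviations

Since equilibria can be irrational, we consider the following problem, written Approx(ε). The input is a game with rational data and explicit transition tables, a state $s_0$, and a rational δ > 0 in binary. The output is a rational vector within δ, in sup norm, of a stationary ε-imprecise equilibrium from $s_0$.

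We recall what we need from [8]. The class FIXP consists of the problems that reduce to finding a fixed point of a self-map of a polytope, given by a circuit over $\{+,-,\times,/,\max,\min\}$ with rational constants. The class FIXP$_a$ consists of the discrete search problems that reduce to finding a point within a given distance δ of such a fixed point. The latter problem is solvable in polynomial space. It remains FIXP$_a$-complete for self-maps of $[0,1]^m$ given by $\{+,-,\times,\max\}$-circuits.

The upper bound combines Selten's perturbed games [15] with Nash's map [14]. It needs no bound on the number of actions.

**Proposition 13.** *Given a game and a rational ε, finding a stationary profile that is an ε-imprecise equilibrium from every state is in FIXP.*

*Proof.* To a stationary profile $y$, associate $\sigma=(1-\frac\varepsilon2)y+\frac\varepsilon2\sigma^{\rm unif}$, where $\sigma^{\rm unif}$ is the uniform profile. The principal minors of $I-M(\sigma)$ are positive, so Gaussian elimination without pivoting computes all the $g^\sigma_{i,s}$ by a circuit of polynomial size. For each $i$ and $s$, put
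$$\gamma_a=\max\big(0,\ g^\sigma_{i,s}(a)-\langle y_i(s),g^\sigma_{i,s}\rangle\big),$$
and map $y_i(s)(a)$ to $(y_i(s)(a)+\gamma_a)/(1+\sum_b\gamma_b)$.

Some action in the support of $y_i(s)$ has $\gamma_a=0$. At a fixed point, this forces all $\gamma_b$ to vanish. Then $\langle y_i(s),g^\sigma_{i,s}\rangle=\max g^\sigma_{i,s}$, so $u^\sigma_i(s)\ge[g^\sigma_{i,s}]_{\varepsilon/2}$. Lemma 4 applies. ∎

For the lower bound, we must turn a circuit with max gates into an inward circuit, which has none. The location of fixed points is very sensitive to errors, so we need doubly exponential accuracy.

**Lemma 14.** *Let $\eta_N=2^{-2^N}$. For $N\ge1$, a $\{+,\times,/\}$-circuit of size $O(N)$, which never divides by zero, computes a function $S$ with $\big|tS(t)-|t|\big|\le\eta_N$ on $[-1,1]$.*

*Proof.* For $0<a\le1$, the function $\psi_a(t)=2at/(a^2+t^2)$ is odd and maps $[0,1]$ into itself. It maps $[a^2,1]$ into $[a,1]$, because $a^2+t^2\le2t$ there. So applying $\psi_{\eta_{N-1}},\dots,\psi_{\eta_0}$ in this order maps $[\eta_N,1]$ into $[1/2,1]$. Since $1-\psi_1(t)\le(1-t)^2$, applying $\psi_1$ another $N$ times maps $[1/2,1]$ into $[1-\eta_N,1]$.

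Let $S$ be the whole composition, with the constants $\eta_k$ obtained by repeated squaring. The bound holds on $[\eta_N,1]$ by the above, and on $[0,\eta_N]$ because $0\le S\le1$ there. It extends to negative $t$ because $S$ is odd. ∎

**Lemma 15.** *Let ε < 1/2 be rational. Given a $\{+,-,\times,\max\}$-circuit for $H\colon[0,1]^m\to[0,1]^m$ and a rational $\delta\in(0,1]$, one can compute in polynomial time an integer $K$ and an inward circuit for a map $r$ such that, whenever $r(x)=0$, the point $Kx$ is within δ/2 of a fixed point of $H$.*

*Proof.* Extend $H$ to $\mathbb R^m$ by first clamping each input to $[0,1]$. This adds no fixed point. Let $K=\lceil6m/c\rceil$, and let ℓ be the total size of the circuit, δ and $K$.

Let $\omega_0$ be the minimum of $\|H(v)-v\|_\infty$ over the points $v\in[-K,K]^m$ at distance at least δ/2 from all fixed points. By compactness, $\omega_0>0$. Using variables for the gate values, $\omega_0$ is defined by a first-order formula over the reals with polynomial size, degree at most 2, and a bounded number of quantifier blocks. Eliminating the quantifiers of such a formula yields integer polynomials with coefficients of bit size $2^{{\rm poly}(\ell)}$ [1, Thm. 14.16]. The number $\omega_0$ is a root of a non-zero one among them, so $\omega_0\ge2^{-2^{{\rm poly}(\ell)}}$.

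On $[-K,K]^m$, all gate values are at most $B-1$ in absolute value, for some $B=2^{2^{{\rm poly}(\ell)}}$ that we compute by repeated squaring. Replace each gate $\max(a,b)$ by
$$\frac{a+b}2+B\,tS(t),\qquad\text{where }t=\frac{a-b}{2B},$$
and call the resulting map $\tilde H$.

If the errors in the inputs of a gate are at most $e\in[\eta_N,1]$, then the error in its output is at most $2Be$. We can choose $N$ polynomial in ℓ such that $\omega=(2B)^\ell\eta_N<\min(1,\omega_0)$. Then $\|\tilde H-H\|_\infty\le\omega$ on $[-K,K]^m$, and in particular $\|\tilde H\|_\infty\le2$ there.

Set $r(x)=\tilde H(Kx)-Kx$, and write $v=Kx$. If $\|x\|_1\ge c/2$, then $\|v\|_1\ge3m$, and
$$\langle v,r(x)\rangle\le2\|v\|_1-\|v\|_1^2/m<0 .$$
So the circuit is inward. If $r(x)=0$, then $\|H(v)-v\|_\infty\le\omega<\omega_0$, so $v$ is within δ/2 of a fixed point. ∎

We can now determine the complexity of the problem below the threshold.

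**Theorem 16.** *For every rational $\varepsilon\in(0,1/2)$, the problem Approx(ε) is FIXP$_a$-complete. It remains so for three-player one-shot games, and for three-player binary games, with rewards in $[0,1]$. For ε ≥ 1/2, the uniform profile is an ε-imprecise equilibrium of every binary game.*

*Proof.* Membership follows from Proposition 13. For hardness, apply Lemma 15 and then Proposition 11. An approximation of a stationary equilibrium within $\delta/(4K)$ determines $Kx$ within δ/2, and hence a fixed point of $H$ within δ. Both games terminate almost surely under every profile, so an increasing affine change brings the rewards into $[0,1]$ without altering the equilibria.

In a binary game, every strategy is within 1/2 of the uniform one. For ε ≥ 1/2, we may therefore take $\sigma''_i=\sigma_i$ in Definition 1. ∎

**Remark 1.** For one-shot games, Theorem 9 needs three players, since two-player matrix games with rational payoffs have rational Nash equilibria. Three points remain open. At ε = 1/2, tolerant equilibria can fail to exist, but we do not know whether rational ones always do. Above 1/2, the proof of Theorem 3 gives no explicit radius, and we have no lower bound for Approx(ε) with three or more actions. Below 1/2, we prove hardness for approximation only, and do not claim that the exact problem is FIXP-hard.
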